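# Off-Policy Ville Inequalities and the Cost of the Horizon in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of off-policy evaluation depends on the horizon $H$ in time-homogeneous Markov decision processes with $S$ states, $A$ actions and total reward at most one. Episodes are logged by a Markov policy, and the only coverage assumption is a concentrability coefficient $C$. Up to factors polynomial in $S$ and $A$, accuracy $\varepsilon$ takes $C/\varepsilon^2+C\,\Phi(S,H)/\varepsilon$ episodes, where $\Phi$ is an explicit function that grows roughly like $\exp\sqrt{2\ln S\ln H}$ and saturates at $2^S$. Horizon-free evaluation is therefore possible, but at a cost exponential in the number of states, and no bound polynomial in $S$ and $\ln H$ exists. Both conclusions extend to offline policy learning, which separates it from online learning. The main tool is a version of Ville's maximal inequality that survives a change of policy.

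## 1 Introduction

This paper is about the number of logged episodes needed to estimate, or to maximize, the value

$$v(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H r(s_t,a_t)\Big]$$

of a policy $\pi$ in a Markov decision process (MDP) with $S$ states and $A$ actions. The transition kernel does not depend on $t$, and the rewards are nonnegative and sum to at most one. The data are $n$ independent episodes of a Markov *behavior* policy $\mu$. The two policies are related only through the *concentrability coefficient*

$$C_\pi=\max_{t,s,a}\frac{\mathbb P_\pi(s_t=s,\ a_t=a)}{\mathbb P_\mu(s_t=s,\ a_t=a)}.$$

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning harder once rewards are normalized in this way. For an online learner it does not. Wang et al. (2020) reduced the dependence on $H$ to a polylogarithm, Li et al. (2021) removed it at a price exponential in $S$, and Zhang et al. (2022) showed that

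$$\mathrm{poly}(S,A,1/\varepsilon)\tag{1}$$

episodes suffice to find an $\varepsilon$-optimal policy, whatever the horizon.

For logged data the picture is incomplete. Pessimistic algorithms need only a bound $C$ on the concentrability of an optimal policy (Rashidinejad et al., 2021). With rewards in $[0,1/H]$ they use

$$CSH/\varepsilon^2\tag{2}$$

episodes up to logarithms, which is optimal when transitions depend on time (Li et al., 2024). For evaluation, marginalized importance sampling (Xie et al., 2019) and its tabular version (Yin and Wang, 2020) are analyzed above a sample size that is at least linear in $H$. Nearly horizon-free offline bounds exist, but they rely on other kinds of coverage. Those of Ren et al. (2021) scale with the inverse of the smallest visitation probability. Those of Wang et al. (2025) use a coefficient that depends on the realized data.

The obstacle is that $C_\pi$ compares *expected* numbers of visits. The visits of $\mu$ to a set $D$ may come in rare long bursts, and then the data may miss $D$ altogether. A union bound over time gives only

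$$\mathbb P_\pi(\text{visit }D)\le C_\pi H\;\mathbb P_\mu(\text{visit }D).\tag{3}$$

To our knowledge, it has remained open whether concentrability alone permits a guarantee like (1), or any horizon-free guarantee.

### 1.1 Our Contribution

**An off-policy Ville inequality.** Our results are expressed through

$$\Phi(S,H)=\max\Big\{k_1k_2\cdots k_j\ :\ \sum_{i=1}^j(k_i-1)\le S,\quad k_1k_2^2\cdots k_j^{\,j}\le H\Big\},\tag{4}$$

where $j\ge0$ and $k_i\ge2$ are integers. We show (Theorem 1) that the factor $H$ in (3) can be replaced by a constant multiple of

$$\Gamma=\min\{2^S,\ S^9\,\Phi(S,H)\}.$$

This is optimal up to a power of $S$ for every $H$, and up to a universal constant for large $H$.

**The sample complexity of evaluation.** Let $n_{\rm ev}$ be the least number of episodes from which $v(\pi)$ can be estimated within $\varepsilon$, with probability $3/4$, on all instances with $C_\pi\le C$. Theorems 2 and 3 give

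$$\frac{C}{\varepsilon^2}+\frac{C\,\Phi(S,H)}{S^6\,\varepsilon}\ \lesssim\ n_{\rm ev}\ \le\ \tilde O\Big(\frac{CS^2A}{\varepsilon^2}+\frac{CSA\,\Gamma}{\varepsilon}\Big),\tag{5}$$

where $\tilde O$ hides only constants and powers of $\ln(SA)$. The two sides agree up to $\mathrm{poly}(S,A)$ for all $H$, $C$ and $\varepsilon$ in the range of Theorem 3. The estimator knows neither $\mu$ nor $C$, while the lower bound holds even if $\mu$ is known.

### 1.2 Applications

The following consequences use elementary estimates of $\Phi$ from Proposition 1.

**Horizon-free evaluation.** Since $\Gamma\le2^S$, the upper bound in (5) stays bounded as $H\to\infty$. On the other hand, $\Phi(S,H)=2^S$ when $H\ge2^{S(S+1)/2}$, so the exponential cannot be avoided. Taking $H=2^{S^2}$ also rules out every bound of the form $\mathrm{poly}(S,A,C,1/\varepsilon,\ln H)$.

**Trading states for horizon.** For every $\alpha>0$ we have $\Phi(S,H)\le H^\alpha(S+1)^{1/(2\alpha)}$. The linear dependence on $H$ in (2) can thus be lowered to any positive power at a polynomial cost in $S$ and $A$. When $\ln\ln H\ll\ln S\ll\ln H$,

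$$\ln\Phi(S,H)\sim\sqrt{2\ln S\,\ln H}.$$

**Offline versus online learning.** Let $n_{\rm opt}$ be the least number of episodes needed to find an $\varepsilon$-optimal policy, with probability $3/4$, whenever some optimal policy has $C_\pi\le C$. The upper bound in (5) holds for $n_{\rm opt}$, and the lower bound holds with $S$ replaced by $\lfloor (S-1)/2\rfloor$. For fixed $A,C,\varepsilon$ this gives

$$\sup_H n_{\rm opt}=2^{\Theta(S)},$$

in contrast with (1). For learning we locate the base of the exponential only between $\sqrt2$ and $2$. For evaluation it is exactly $2$.

### 1.3 Proof Ideas

The probability that $\mu$ will visit $D$ in the future, given the current state, is a supermartingale under $\mu$ with at most $S$ values at each time. Under $\pi$ it is no longer a supermartingale, and we control only the laws of consecutive pairs. We count its upcrossings of an interval recursively. A heavy atom of a supermartingale cannot disappear until a proportional amount of variance has been spent. Until then it splits the interval and uses up one of the $S$ values. Splitting at $k-1$ atoms costs a factor $k$, which leads to (4).

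The lower bound follows the same recursion. The target policy walks straight along a path of $k$ links, while the behavior policy diffuses along it and gets across $k$ times less often. Each link is itself simulated by a path, and all links of a level share the same work states. A single extra state then doubles the gap.

### 1.4 Additional Related Work

The closest precedent for Theorem 1 is the barrier theorem of Sonin (1987, 2008), developed for the decomposition of finite nonhomogeneous chains begun by Blackwell (1945). For a bounded martingale with boundedly many values at each time, it provides a deterministic sequence that is crossed finitely often in expectation. Our inequality is a quantitative relative, with sharp dependence on the number of values. Viewing a chain as liquid poured between vessels, as we do in the lower bound, also follows Sonin. Reusing workspace across recursive calls goes back to Savitch (1970) and Bennett (1989).

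Jia et al. (2025) use concentrability to transfer second moments of additive functionals between policies, at a cost polynomial in $H$. Minimax evaluation in bandits is studied by Ma et al. (2021). Jajoo (2026) proves exponential hardness of evaluation with partial observations and history-dependent logging. Our instances are fully observed and Markov.

Our estimator applies pessimism over a confidence set of models (Uehara and Sun, 2022), computed by robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Working with quantiles of visit counts to avoid dependence on $H$ is an idea of Li et al. (2021). We also use a form of the approximate subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024), which we prove directly.

**Organization.** Section 3 gives the maximal inequality, Section 4 the upper bounds and Section 5 the lower bounds. Deferred proofs are in Appendices A–C.

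## 2 Preliminaries

An episode is $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, with $H\ge2$. We write $z=(s,a)$ and $z_t=(s_t,a_t)$. The next-state distributions $P_z$ are unknown. The initial distribution and the reward function $r\ge0$ are known, and $\sum_t r(z_t)\le1$ almost surely under every policy. Policies are Markov, and may be randomized and time-dependent. In the definition of $C_\pi$ we set $0/0=0$.

We write $f\lesssim g$ when $f/g$ is bounded by an absolute constant. The squared Hellinger distance is $\mathsf h^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. It is at most $2$ and at most $\mathrm{KL}(p\|p')$. An *atom* of a random variable is a value that it takes with positive probability.

## 3 Off-Policy Ville Inequalities

Ville's inequality states that $\mathbb P(\max_tX_t\ge1)\le\mathbb EX_1$ for a nonnegative supermartingale. We extend it to processes that are dominated by $X$ one step at a time.

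**Theorem 1.** *Let $X_1,\dots,X_H$ be a nonnegative supermartingale such that each $X_t$ takes at most $S$ values. Let $Y_1,\dots,Y_H$ be any process with*

$$\mathbb P\big((Y_t,Y_{t+1})\in\cdot\,\big)\le C\;\mathbb P\big((X_t,X_{t+1})\in\cdot\,\big)\qquad\text{for all }t<H.\tag{6}$$

*Then, for an absolute constant $c_0$,*

$$\mathbb P\big(\max_tY_t\ge1\big)\le c_0\,C\,\Gamma\;\mathbb EX_1 .$$

The proof compares upcrossings of $Y$ with a variance proxy of $X$. Let $I=[\alpha,\beta]$ with $0\le\alpha<\beta$. An *upcrossing* of $I$ is a pair of times $u<u'$ such that $Y_u\le\alpha$, $Y_{u'}\ge\beta$, and $Y$ lies in $(\alpha,\beta)$ at all times between them. For $t\le t'$ define

$$U(I;t,t')=\frac1C\,\mathbb E\big[\text{number of upcrossings of }I\text{ within }[t,t']\big],$$

$$V(I;t,t')=2\int_I\Big(\mathbb E(x-X_{t'})_+-\mathbb E(x-X_t)_+\Big)\,dx .$$

Call $(I;t,t')$ a *$(w,m)$-box* if, for every $u\in[t,t']$, the variable $X_u$ has at most $w$ atoms in $(\alpha,\beta)$, and these have total probability at most $m$.

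Put $m_\star=2\,\mathbb EX_1$. The theorem is trivial when $m_\star=0$, so assume $m_\star>0$. Let $B(w,m)$ be the least $B\ge0$ such that every $(w,m)$-box satisfies

$$U(I;t,t')\le B\,\frac{V(I;t,t')}{|I|^2}+\frac{m_\star}{H}(t'-t).\tag{7}$$

The key step is the following recursion, proved in Appendix A.

**Lemma 1.** *If $w=0$ or $m\le m_\star/H$, then $B(w,m)\le1$. For all $w\ge1$, $m\ge0$ and $\rho\ge2$,*

$$B(w,m)\le36\rho(w+1)^7+\Big(1-\frac1{(w+1)^2}\Big)^{-2}\max_{2\le k\le w+1}k\,B\Big(w-k+1,\frac m\rho\Big).$$

### 3.1 Proof of Theorem 1

Take $I=[1/2,1]$. By Markov's inequality, $(I;1,H)$ is an $(S,m_\star)$-box. Since $(x-X_H)_+\le x$ and $(x-X_1)_+\ge x-X_1$, we have $V(I;1,H)\le\mathbb EX_1$. If $Y$ reaches $1$, then either $Y_1>1/2$ or $Y$ upcrosses $I$. Hence

$$\mathbb P\big(\max_tY_t\ge1\big)\le Cm_\star+C\,U(I;1,H)\le4C\,\big(B(S,m_\star)+1\big)\,\mathbb EX_1 .$$

It remains to show that $B(S,m_\star)\lesssim\Gamma$.

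Unroll Lemma 1 from $w_0=S$. At step $i$ choose some $\rho_i\ge2$, let $k_i$ attain the maximum, and put $w_i=w_{i-1}-k_i+1$ and $\Pi_i=k_1\cdots k_i$, with $\Pi_0=1$. Stop at the first $j$ for which $w_j=0$ or $\rho_1\cdots\rho_j\ge H$. The $w_i$ are strictly decreasing, so $j\le S$. Using $\prod_{w\ge1}(1-(w+1)^{-2})=1/2$, we get

$$B(S,m_\star)\le4\,\Pi_j+144\sum_{i=1}^j\rho_i\,\Pi_{i-1}\,(w_{i-1}+1)^7.\tag{8}$$

First choose $\rho_i=2$. Since $k\le2^{k-1}$, we have $\Pi_i\le2^{S-w_i}$. The series $\sum_w(w+1)^72^{-w}$ converges, so (8) gives $B(S,m_\star)\lesssim2^S$.

Next write $\Phi=\Phi(S,H)$ and $G=(S+1)\Phi$, and choose $\rho_i=G/\Pi_{i-1}$. We claim that $\Pi_{i-1}\le\Phi$ at every step, so that $\rho_i\ge2$ as required. This is clear for $i=1$. If it holds at step $i$, then $\Pi_i\le G$. If we do not stop there, then

$$k_1k_2^2\cdots k_i^{\,i}=\prod_{l=1}^i\frac{\Pi_i}{\Pi_{l-1}}\le\rho_1\cdots\rho_i<H .$$

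Thus $(k_1,\dots,k_i)$ is feasible in (4), and $\Pi_i\le\Phi$. This proves the claim and shows that $\Pi_j\le G$. Now (8) gives

$$B(S,m_\star)\le4G+144\,GS(S+1)^7\lesssim S^9\Phi .\qquad\blacksquare$$

## 4 Horizon-Free Value Bounds

Fix $\delta\in(0,1)$, let $\ell=\lceil\log_2(3SA/\delta)\rceil$, and assume $n\ge2\ell$. Form $2\ell$ disjoint batches of $n_0=\lfloor n/(2\ell)\rfloor$ episodes. Let $N_i(z)$ be the number of visits to $z$ in batch $i$, and put

$$m(z)=\min_{i\le\ell}N_i(z).$$

Suppose that $m(z)\ge1$ and that the last $\ell$ batches together contain at least $m(z)$ visits to $z$. Let $\hat p_z$ be the empirical distribution of the next states after the first $m(z)$ of these visits, and set

$$\mathcal P_z=\big\{p:\ \mathsf h^2(p,\hat p_z)\le2(S+\ell)/m(z)\big\}.$$

In all other cases let $\mathcal P_z$ be the whole simplex. Given $\pi$, put $W_{H+1}=0$ and

$$W_t(s)=\sum_a\pi_t(a|s)\Big(r(s,a)+\min_{p\in\mathcal P_{s,a}}\sum_{s'}p(s')W_{t+1}(s')\Big),\qquad\hat v(\pi)=\mathbb E\,W_1(s_1).\tag{9}$$

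Replacing the average over $a$ by a maximum yields a policy $\hat\pi$ that maximizes $\hat v$. Either computation consists of $HSA$ convex programs over the simplex.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all policies $\pi$,*

$$0\le v(\pi)-\hat v(\pi)\le36\,\ell\sqrt{\frac{C_\pi SA(S+\ell)}{n}}+\frac{16\,c_0\,C_\pi\,\Gamma\,SA\,\ell^2}{n}.$$

*On the same event, the right-hand side also bounds $v(\pi)-v(\hat\pi)$.*

The theorem rests on a simulation lemma, which is where Theorem 1 enters. The remaining statistical steps are in Appendix B.1.

**Lemma 2.** *Let $\theta(z)\in[0,1]$ for all $z$, and put $q=1-\mathbb E_\mu\prod_{t\le H}(1-\theta(z_t))$. Let $v_Q$ denote the value under time-dependent transitions $Q_{t,z}$ that satisfy $\mathsf h^2(Q_{t,z},P_z)\le\kappa\,\theta(z)$. Then, for every $\pi$ with $C_\pi<\infty$,*

$$v(\pi)-v_Q(\pi)\le\sqrt{10\,\kappa\,C_\pi q}+2c_0\,C_\pi\Gamma\,q .$$

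### 4.1 Proof of Lemma 2

Given the episode, *mark* each step $t$ independently with probability $\theta(z_t)$. Let $g_t(s)$ be the probability of a mark at step $t$ or later when $\mu$ is run from state $s$ at time $t$. Then $g_t(s_t)$ is a supermartingale under $\mu$, and $\mathbb E\,g_1(s_1)=q$. Call step $t$ *low* if $g_t(s_t)<1/2$.

Apply Theorem 1 with $X_t$ and $Y_t$ equal to $2g_t(s_t)$ under $\mu$ and under $\pi$, respectively. Condition (6) holds with $C=C_\pi$, so

$$\mathbb P_\pi(\text{some step is not low})\le2c_0\,C_\pi\Gamma\,q.\tag{10}$$

Let $Z$ count the marked low steps, so that $\mathbb P_\mu(Z\ge1)\le q$. After the $k$th such step, wait for the next low step. From there the probability of any mark is below $1/2$, by the Markov property. Hence $\mathbb P_\mu(Z\ge k+1)\le\frac12\mathbb P_\mu(Z\ge k)$, and $\mathbb E_\mu Z\le2q$. By concentrability,

$$\mathbb E_\pi\sum_{t\text{ low}}\theta(z_t)\le2\,C_\pi q.\tag{11}$$

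Now work under $\pi$ and the true kernel. Put $\xi_t=\sqrt{Q_{t,z_t}(s_{t+1})/P_{z_t}(s_{t+1})}-1$ and $\mathsf h_t^2=\mathsf h^2(Q_{t,z_t},P_{z_t})$. Given the episode up to $z_t$, the variable $\xi_t$ has mean $-\mathsf h_t^2/2$ and second moment at most $\mathsf h_t^2$.

The function $f(x)=(1-x)_+^2$ satisfies

$$f\big(x(1+\xi)\big)\le f(x)-2x(1-x)_+\,\xi+\xi^2\qquad(x\ge0,\ \xi\ge-1).$$

For $x\le1$ this holds because $f'$ is $2$-Lipschitz. For $x>1$ the left side is at most $f(1+\xi)\le\xi^2$. Apply it to the factors of $\Lambda=\prod_{t\text{ low}}(1+\xi_t)$ one at a time. Since $x(1-x)_+\le1/4$, inequality (11) gives

$$\mathbb E_\pi(1-\Lambda)_+^2\le\tfrac54\,\mathbb E_\pi\sum_{t\text{ low}}\mathsf h_t^2\le\tfrac52\,\kappa\,C_\pi q.\tag{12}$$

Let $\mathcal L=\prod_{t\le H}(1+\xi_t)^2$ be the likelihood ratio of the episode. Rewards are nonnegative, so $v_Q(\pi)\ge\mathbb E_\pi[\mathcal L\sum_tr(z_t)]$. They sum to at most one, so $v(\pi)-v_Q(\pi)\le\mathbb E_\pi(1-\mathcal L)_+$. When all steps are low, $(1-\mathcal L)_+=(1-\Lambda^2)_+\le2(1-\Lambda)_+$. Otherwise $(1-\mathcal L)_+\le1$. The lemma follows from (10), (12) and the Cauchy–Schwarz inequality. $\blacksquare$

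## 5 Lower Bounds

**Theorem 3.** *Let $S\ge13$, $A\ge5$, $H\ge2$, $C\ge5$ and $0<\varepsilon\le1/60$, and put $S'=\lfloor(S-1)/2\rfloor$. Then*

$$n_{\rm ev}\gtrsim\frac C{\varepsilon^2}+\frac{C\,\Phi(S,H)}{S^6\,\varepsilon},\qquad n_{\rm opt}\gtrsim\frac C{\varepsilon^2}+\frac{C\,\Phi(S',H)}{S^6\,\varepsilon}.$$

*If $H\ge2^{c_1S^2}$ for an absolute constant $c_1$, then also $n_{\rm ev}\gtrsim C\,2^S/\varepsilon$ and $n_{\rm opt}\gtrsim C\,2^{S/2}/\varepsilon$. The bounds on $n_{\rm ev}$ hold even if the estimator is given $\mu$.*

The proof is in Appendices B.2 and B.3. The terms of order $1/\varepsilon$ come from pairs of MDPs with deterministic transitions that differ in one hidden bit. The construction uses time-dependent policies, and we do not know whether the lower bounds persist for stationary ones.

## A Proofs for off-policy Ville inequalities

We first record the properties of $V$. Its integrand is nonnegative, because $(x-X_t)_+$ is a submartingale. So $V$ is nonnegative, additive over consecutive time windows, and additive over nonoverlapping intervals.

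Let $[y]_I$ be the point of $I=[\alpha,\beta]$ nearest to $y$. The function $\phi(y)=2\int_I(x-y)_+\,dx$ has derivative $\phi'(y)=2([y]_I-\beta)\le0$, and

$$\phi(y')-\phi(y)-\phi'(y)(y'-y)=2\int_y^{y'}\big([x]_I-[y]_I\big)\,dx\ge\big([y']_I-[y]_I\big)^2 .$$

Since $X$ is a supermartingale and $\phi'\le0$, we have $\mathbb E[\phi'(X_t)(X_{t'}-X_t)]\ge0$. Therefore

$$\mathbb E\big([X_{t'}]_I-[X_t]_I\big)^2\le V(I;t,t').\tag{13}$$

Note also that distinct upcrossings of an interval use disjoint sets of steps, and that each contains an upcrossing of every nondegenerate subinterval.

**Proof of Lemma 1.** Fix a $(w,m)$-box $(I;t,t')$.

*Base case.* An upcrossing that starts at time $u$ either jumps over $I$ in one step or has $Y_{u+1}\in(\alpha,\beta)$. By (6) and (13), the first kind contributes at most $V(I;t,t')/|I|^2$ to $U$. The second kind contributes at most $m(t'-t)$, and nothing if $w=0$. This proves the first assertion.

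*Epochs.* Let $w\ge1$, and set

$$\eta=\frac{|I|}{6(w+1)^3},\qquad J=[\alpha+\eta,\ \beta-\eta],\qquad J'=[\alpha+2\eta,\ \beta-2\eta].$$

It suffices to bound $U(J';t,t')$. Divide the times $t,\dots,t'$ into consecutive *epochs* as follows. For an epoch that starts at $\sigma$, let $M=\mathbb P(X_\sigma\in J)\le m$. The epoch ends at the largest $\tau\in[\sigma,t']$ such that

$$V(I;\sigma,\tau)\le\frac{\eta^2M}{w\rho}.\tag{14}$$

If $\tau<t'$, the next epoch starts at $\tau+1$. For $u\ge\sigma$, let $E_u$ be the event $\big|[X_u]_I-[X_\sigma]_I\big|\ge\eta$. By (13),

$$\mathbb P(E_u)\le V(I;\sigma,u)/\eta^2 .$$

*Upcrossings that leave an epoch.* Suppose that $\tau<t'$ and that an upcrossing of $J'$ uses the step from $\tau$ to $\tau+1$. Then one of $Y_\tau,Y_{\tau+1}$ lies in $J'$, or the step jumps over $J'$.

Consider the same event for $X$. Outside $E_\tau\cup E_{\tau+1}$ the jump is impossible, because $|J'|\ge2\eta$, and a visit to $J'$ forces $X_\sigma\in J$. So the event has probability at most

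$$M+\frac{2\,V(I;\sigma,\tau+1)}{\eta^2}\le(w\rho+2)\,\frac{V(I;\sigma,\tau+1)}{\eta^2},$$

where we used that (14) fails at $\tau+1$. Apply (6), sum over epochs, and use $w\rho+2\le\rho(w+1)$. These upcrossings contribute at most

$$36\rho(w+1)^7\;V(I;t,t')/|I|^2\tag{15}$$

to $U(J';t,t')$.

*Upcrossings inside an epoch.* If $M=0$, then $V(I;\sigma,\tau)=0$. By (13) and (6), $[Y_u]_I$ is then almost surely constant during the epoch, and there are no upcrossings.

Suppose $M>0$. Call an atom of $X_\sigma$ in $J$ *heavy* if its probability exceeds $M/(w\rho)$. At least one atom is heavy. Choose a maximal set $x_1,\dots,x_{k-1}$ of heavy atoms with pairwise distances at least $2\eta$, so that $2\le k\le w+1$.

Remove the intervals $(x_i-3\eta,x_i+3\eta)$ from $J'$ and discard isolated points. At most $k$ closed intervals $I_l$ remain, of total length at least $|I|-6k\eta$. By Cauchy–Schwarz,

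$$\sum_l|I_l|^2\ge\frac{|I|^2}{k}\Big(1-\frac1{(w+1)^2}\Big)^2.\tag{16}$$

We claim that each $(I_l;\sigma,\tau)$ is a $(w-k+1,\ m/\rho)$-box. Fix $u\in[\sigma,\tau]$, so that $\mathbb P(E_u)\le M/(w\rho)$.

- Since $\mathbb P(X_\sigma=x_i)>\mathbb P(E_u)$, the variable $X_u$ has an atom in $(x_i-\eta,x_i+\eta)$. These $k-1$ intervals are disjoint, lie in $(\alpha,\beta)$, and miss $I_l$. So $I_l$ contains at most $w-k+1$ atoms.
- If $X_u\in I_l$ and $E_u$ fails, then $X_\sigma$ lies in $J$, at distance more than $2\eta$ from every $x_i$. By maximality, it is one of at most $w-1$ atoms that are not heavy. Hence $\mathbb P(X_u\in I_l)\le\mathbb P(E_u)+(w-1)M/(w\rho)\le m/\rho$.

Writing $B_k=B(w-k+1,m/\rho)$, we obtain for every $l$

$$U(J';\sigma,\tau)\le U(I_l;\sigma,\tau)\le B_k\frac{V(I_l;\sigma,\tau)}{|I_l|^2}+\frac{m_\star}H(\tau-\sigma).$$

Average these inequalities with weights proportional to $|I_l|^2$. By (16) and $\sum_lV(I_l;\sigma,\tau)\le V(I;\sigma,\tau)$,

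$$U(J';\sigma,\tau)\le\Big(1-\frac1{(w+1)^2}\Big)^{-2}k\,B_k\,\frac{V(I;\sigma,\tau)}{|I|^2}+\frac{m_\star}H(\tau-\sigma).$$

Summing over epochs and adding (15) proves the recursion. $\blacksquare$

## B Proofs for applications

### B.1 Value Bounds

**Proof of Theorem 2.** Let $N(z)$ be the number of visits to $z$ in one episode. For integers $k\ge0$ put

$$\varphi_z(k)=1-\mathbb E_\mu\Big(\frac k{k+1}\Big)^{N(z)},$$

with $0^0=1$. This function is nonincreasing and tends to zero. For each $z$, we show that each of the following three statements fails with probability at most $2^{-\ell}$.

*(a) The last $\ell$ batches contain at least $m(z)$ visits to $z$.* Failure implies $N_{\ell+i}(z)<N_i(z)$ for all $i\le\ell$. These events are independent, and each has probability at most $1/2$.

*(b) $P_z\in\mathcal P_z$.* Generate the last $\ell$ batches by reading the successors of $z$ from an i.i.d. list with law $P_z$, independent of the first $\ell$ batches. Whenever $\hat p_z$ is defined, it is the empirical distribution of the first $m(z)$ entries of this list.

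Agrawal (2020) shows that the empirical distribution $\hat p$ of $m$ independent draws from a law $p$ on $S$ points satisfies

$$\mathbb E\exp\big(\lambda m\,\mathrm{KL}(\hat p\|p)\big)\le(1-\lambda)^{-(S-1)},\qquad0\le\lambda<1 .$$

Condition on $m(z)$ and take $\lambda=1/2$. By Markov's inequality, (b) fails with probability at most $2^{S-1}e^{-(S+\ell)}\le2^{-\ell}$.

*(c) $\varphi_z(m(z))\le2\ell/n_0$.* Let $k$ be the largest integer with $\varphi_z(k)>2\ell/n_0$. If there is none, (c) always holds. Otherwise, failure implies $N_i(z)\le k$ for some $i\le\ell$. Since $(k/(k+1))^k\ge1/e$,

$$\mathbb P\big(N_i(z)\le k\big)\le e\;\mathbb E\Big(\frac k{k+1}\Big)^{N_i(z)}=e\,\big(1-\varphi_z(k)\big)^{n_0}\le e^{1-2\ell}.$$

A union bound over $i$ gives $\ell e^{1-2\ell}\le2^{-\ell}$.

With probability at least $1-3SA\,2^{-\ell}\ge1-\delta$, all three statements hold for all $z$. Fix such data. By (b) and backward induction in (9), $\hat v(\pi)\le v(\pi)$ for every $\pi$.

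Set $\theta(z)=1/(m(z)+1)$. If $m(z)\ge1$, then (a), (b) and the triangle inequality show that every $p\in\mathcal P_z$ satisfies

$$\mathsf h^2(p,P_z)\le\frac{8(S+\ell)}{m(z)}\le16(S+\ell)\,\theta(z).$$

The final bound is trivial if $m(z)=0$. By (c) and a union bound over $z$, the quantity $q$ of Lemma 2 satisfies

$$q\le\sum_z\varphi_z(m(z))\le\frac{2SA\ell}{n_0}\le\frac{8SA\ell^2}{n}.$$

Finally, $\hat v(\pi)=v_Q(\pi)$, where $Q_{t,z}$ are the minimizers in (9). Lemma 2 with $\kappa=16(S+\ell)$ gives the stated inequality. The last assertion follows from $v(\hat\pi)\ge\hat v(\hat\pi)\ge\hat v(\pi)$. $\blacksquare$

### B.2 Recursive Transport

Consider a *machine* with states $1,\dots,S$, where $S\ge6$, and three deterministic actions. The action `stay` does nothing, `rotate` adds one modulo $S$, and `swap` exchanges states $1$ and $2$ and fixes the rest.

We give the states names, called *registers*. To rearrange the registers, all states play `rotate` or all play `swap`, and the names move along. Any adjacent transposition takes $S$ rotations and one swap, so any arrangement can be reached in fewer than $S^3$ steps. An *instruction* is a rearrangement followed by one step during which the names stay fixed. It takes at most $S^3$ steps.

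The basic instruction is a *transfer* between two registers. They are brought to states $1$ and $2$, and each plays `swap` with a prescribed probability. Every other move in that step is `stay`.

The policies $\mu$ and $\pi$ execute the same list of instructions with different probabilities. The *mass* of a register is its probability under $\mu$. Its *cargo* is its probability under $\pi$, divided by $C$. Both are deterministic functions of time, so specifying the amounts to be moved defines Markov policies.

An instruction is *covered* if, for every register and action, the cargo taking that action is at most the mass taking it. If all instructions are covered, then the concentrability bound $C$ holds throughout their execution.

Fix integers $k_1,\dots,k_j\ge2$ with $\sum_i(k_i-1)\le S-6$, and reserve $k_i-1$ *work registers* for level $i$. Given $\lambda_1>0$, set

$$L=9S,\qquad K_i=k_ik_{i+1}\cdots k_j,\qquad K_{j+1}=1,\qquad R_i=L^3K_i,\qquad\lambda_{i+1}=\lambda_i/R_i .$$

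The program $\mathrm{Carry}_{j+1}(x,y)$ is one transfer. It moves mass $\lambda_{j+1}$ in each direction, and cargo $\lambda_{j+1}$ from $x$ to $y$.

For $i\le j$, write $k=k_i$, let $x_1,\dots,x_{k-1}$ be the work registers of level $i$, and put $x_0=x$ and $x_k=y$. The program $\mathrm{Carry}_i(x,y)$ is:

1. Move mass $L\lambda_{i+1}$, and no cargo, from $x$ to each of $x_1,\dots,x_{k-1}$.
2. Perform $R_i$ *sweeps*. A sweep calls $\mathrm{Carry}_{i+1}(x_{l-1},x_l)$ for $l=1,\dots,k$ in order.
3. Return all the mass in $x_1,\dots,x_{k-1}$ to $x$, moving no cargo.

The *leak* of a call is the probability under $\mu$ of being in $y$ at its start and in $x$ at its end.

**Lemma 3.** *Suppose that at the start of $\mathrm{Carry}_i(x,y)$:*

- *the work registers of levels $i,\dots,j$ are empty, and no register has more cargo than mass;*
- *$x$ has cargo at least $\lambda_i$;*
- *mass exceeds cargo by at least $\lambda_i$ in $x$, and by at least $2\lambda_i$ in $y$.*

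*Then the call is well defined and consists of at most $\prod_{l=i}^j(L^4K_l)$ instructions, all covered. Its net effect is to move cargo $\lambda_i$ from $x$ to $y$ and to leave all masses unchanged. Its leak is at most $\gamma_i\lambda_i/K_i$, where $\gamma_i=1+9(j+1-i)/L\le2$.*

*Proof.* We use backward induction on $i$. The case $i=j+1$ is immediate. Let $i\le j$, and write $\lambda=\lambda_{i+1}$ and $M=L\lambda$.

*The subcalls satisfy the hypotheses.* Step 1 takes mass $(k-1)M\le\lambda_i-\lambda$ from $x$, so the mass there still exceeds the cargo by at least $\lambda$. Each sweep takes cargo $\lambda$ from $x$ and passes it through $x_1,\dots,x_{k-1}$ to $y$. A work register has mass $M\ge2\lambda$. Its cargo is $0$ before it receives and $\lambda$ before it sends. Before each delivery, the cargo of $y$ has grown by at most $\lambda_i-\lambda$, which leaves a margin of at least $2\lambda$.

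Thus the induction hypothesis applies to every subcall. Steps 1 and 3 are covered, because the work registers then hold no cargo and $x$ keeps its margin. The net effect is as stated. Since $2(k-1)+kR_i\le L^4K_i$, the instruction count follows.

*The leak.* A subcall moves episodes only between its two endpoint registers and preserves their masses. It therefore moves equal masses in the two directions. Let $e_l$ be this amount for the $l$th subcall. It is the same in every sweep, because the masses are, and

$$e_l\le\bar e:=\gamma_{i+1}\lambda/K_{i+1}\le2M/L .$$

Color red the episodes of $\mu$ that are in $y$ at the start of the call. Let $F_l$ be the net red mass moved from $x_l$ to $x_{l-1}$ during Step 2. It equals the red mass in $x_0,\dots,x_{l-1}$ at the end of that step, so $F_l\ge F_1\ge0$. The leak is at most $F_1+(k-1)M$.

If some $e_l=0$, then $F_1=0$. Otherwise consider one sweep. Let $u_l\in[0,1]$ be the red fraction of the mass in $x_l$ at its start. Let $f_l$ be the net red mass moved from $x_l$ to $x_{l-1}$ in this sweep, with $f_0=0$.

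Just before the $l$th subcall, the red fractions in $x_l$ and $x_{l-1}$ are $u_l$ and $u_{l-1}-f_{l-1}/M$. Since $\mu$ is Markov, the subcall treats red and other episodes alike, so

$$f_l/e_l=u_l-u_{l-1}+f_{l-1}/M .$$

Sum over $l$ and over the $R_i$ sweeps. The differences $u_l-u_{l-1}$ telescope to at most one per sweep, which gives

$$kF_1\Big(\frac1{\bar e}-\frac1M\Big)\le\sum_{l=1}^kF_l\Big(\frac1{e_l}-\frac1M\Big)\le R_i .$$

Consequently,

$$F_1\le\frac{\gamma_{i+1}}{1-2/L}\cdot\frac{\lambda_i}{K_i}\le\Big(\gamma_{i+1}+\frac8L\Big)\frac{\lambda_i}{K_i}.$$

Adding $(k-1)M\le L^2\lambda=\lambda_i/(LK_i)$ completes the induction. $\blacksquare$

Say that $(k_1,\dots,k_j)$ *fits* $(S,H)$ if

$$\sum_i(k_i-1)\le S-6\qquad\text{and}\qquad20S^3K_1\prod_{i=1}^j(L^4K_i)\le H.$$

**Lemma 4.** *If $\Phi(S,H)\ge(S+1)L^4$, then some sequence with $K_1\gtrsim\Phi(S,H)/S^6$ fits $(S,H)$. If $H\ge2^{c_1S^2}$ for a large enough absolute constant $c_1$, then some sequence with $K_1=2^{S-6}$ fits $(S,H)$.*

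*Proof.* For the second assertion, take $j=S-6$ and all $k_i=2$.

For the first, take a maximizer in (4), so that $\prod_iK_i\le H$ and $K_2\ge L^4$. Let $p\ge1$ be the largest index with $K_{p+1}\ge L^4$. Then $K_{p+1}<(S+1)L^4$.

Keep only the sequence $(k_2,\dots,k_p)$, which may be empty. Its product is $\Phi(S,H)/(k_1K_{p+1})\gtrsim\Phi(S,H)/S^6$. The discarded entries free at least $\sum_{i>p}(k_i-1)\ge\log_2K_{p+1}\ge6$ states. The tail products of the new sequence are $K_i/K_{p+1}$. Since $20S^3\le L^4$,

$$20S^3\,\frac{K_2}{K_{p+1}}\prod_{i=2}^p\frac{L^4K_i}{K_{p+1}}\le\prod_{i=1}^pK_i\le H.\qquad\blacksquare$$

### B.3 Proof of Theorem 3

Each bound uses two instances on which no single answer is correct for both. Success with probability $3/4$ then requires the two laws of the data to be at total variation distance at least $1/2$. Unused actions duplicate existing ones, and unused states are unreachable.

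**The term $C/\varepsilon^2$.** From the initial state, action $1$ leads to a good state with probability $1/2\pm3\varepsilon$, and action $2$ does so with probability $1/2$. Otherwise they lead to an absorbing state without reward. The good state pays one and leads to the absorbing state.

The policy $\mu$ plays action $1$ at the first step with probability $1/C$, and plays action $2$ in all other cases. The two policies that fix the first action and then play action $2$ both have $C_\pi\le C$. The value of starting with action $1$ differs by $6\varepsilon$ between the instances, and no policy is $\varepsilon$-optimal in both. The KL divergence per episode is $\lesssim\varepsilon^2/C$. Pinsker's inequality gives $n_{\rm ev},n_{\rm opt}\gtrsim C/\varepsilon^2$.

When the hypothesis on $\Phi$ in Lemma 4 fails, this term dominates the one involving $\Phi$. It therefore suffices to prove a lower bound of order $CK_1/\varepsilon$ for any sequence that fits $(S,H)$ in the case of evaluation, and $(S',H)$ in the case of learning. Write $K=K_1$ and $T=\prod_i(L^4K_i)$.

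**Evaluation.** For a bit $\omega$, add two actions to the machine. The action `probe` exchanges states $3$ and $4$ if $\omega=1$, and otherwise does nothing. The action `collect` leaves the state unchanged and pays $1/H$ in state $5$. There are no other rewards.

Besides the work registers we use $o,x,p_0,p_1,y_0,y_1$. Episodes start in $o$. Put $F=6\varepsilon/C$ and $\lambda_1=F/K$, and run the following program.

1. From $o$, move mass $2F$ to each of $x,y_0,y_1$, and mass $2\lambda_1$ to each of $p_0,p_1$. In the transfer to $x$, also move cargo $F$.
2. Repeat $K$ times:
   - call $\mathrm{Carry}_1(x,p_0)$;
   - bring $p_0,p_1$ to states $3,4$, and let only these registers play `probe`;
   - call $\mathrm{Carry}_1(p_0,y_0)$ and then $\mathrm{Carry}_1(p_1,y_1)$.
3. Bring $y_1$ to state $5$. It plays `collect` until the end, while the other registers stay.

In each call $\mathrm{Carry}_1(p_b,y_b)$, the policy $\pi$ uses the probabilities appropriate to cargo $\lambda_1$ in $p_b$. If $b\ne\omega$, there is no cargo there and none moves. So $\pi$ does not depend on $\omega$. Neither does $\mu$, because $p_0$ and $p_1$ have equal masses.

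The register $o$ keeps mass at least $1-10F\ge1/C$, which covers its cargo. The chosen masses satisfy the hypotheses of Lemma 3 in every call that carries cargo. Hence $C_\pi\le C$ in both instances. The leak bound holds for all calls, since it concerns only $\mu$.

There are at most $10KT$ instructions, which take at most $H/2$ steps. All of the cargo $F$ ends in $y_\omega$. Thus $v(\pi)=0$ if $\omega=0$, and $v(\pi)\ge CF/2=3\varepsilon$ if $\omega=1$.

Episodes of $\mu$ in the two instances can be coupled to agree unless they play `probe`. To play it, an episode must enter $\{p_0,p_1\}$ in Step 1, or as the net result of one of the $3K$ calls. By Lemma 3,

$$\mathbb P_\mu(\text{ever play probe})\le4\lambda_1+3K\cdot\frac{2\lambda_1}K=10\lambda_1=\frac{60\,\varepsilon}{CK}.\tag{17}$$

The total variation distance between the data laws is at most $n$ times this quantity. Therefore $n_{\rm ev}\ge CK/(120\varepsilon)$.

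**Learning.** Take two machines with $S'$ states each, called *locked* and *unlocked*, and an absorbing state $\bot$. Add actions $\mathrm{key}_0$ and $\mathrm{key}_1$ with the following effects.

- In locked state $3$, $\mathrm{key}_\omega$ leads to unlocked state $3$, and $\mathrm{key}_{1-\omega}$ leads to $\bot$.
- In unlocked state $3$, either key leads to locked state $3$.
- In unlocked state $5$, either key pays one and leads to $\bot$.

Elsewhere the keys do nothing, and there are no other rewards.

The locked machine has registers $x,p_0$, the unlocked one has $p_1,y$, and each has its own work registers. The initial distribution puts probability $3\varepsilon$ on each of $x$ and $y$, and the rest on $\bot$. Put $F=3\varepsilon/C$ and $\lambda_1=F/K$. In the following program, states not involved in an instruction play `stay`.

1. Move mass $2\lambda_1$, and no cargo, from $x$ to $p_0$ and from $y$ to $p_1$.
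2. Repeat $K$ times:
   - call $\mathrm{Carry}_1(x,p_0)$;
   - bring $p_0$ and $p_1$ to state $3$ of their machines, where they play $\mathrm{key}_\omega$ and $\mathrm{key}_0$, respectively, and so exchange contents;
   - call $\mathrm{Carry}_1(p_1,y)$.
3. Bring $y$ to unlocked state $5$, where it plays $\mathrm{key}_0$. Afterwards all states stay.

After Step 1, each of $x$ and $y$ has cargo $F$ and mass $CF-2\lambda_1\ge3F$. Before any delivery, the cargo of $y$ is at most $2F-\lambda_1$. So Lemma 3 applies to all calls, and $C_\pi\le C$. There are again at most $10KT$ instructions. The policy $\pi$ is rewarded in every episode that does not start in $\bot$, so it is optimal, with value $6\varepsilon$.

Now take any policy. Let $\alpha_b$ be the probability that it starts in the locked machine and that the first key it tries in locked state $3$ is $\mathrm{key}_b$. These numbers do not depend on $\omega$, and $\alpha_0+\alpha_1\le3\varepsilon$. The value of the policy is at most $3\varepsilon+\alpha_\omega$, so it cannot be $\varepsilon$-optimal for both values of $\omega$.

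Logged episodes in the two instances can be coupled to agree until a key is played in locked state $3$. As in (17), this has probability at most $4\lambda_1+2K\cdot2\lambda_1/K=24\varepsilon/(CK)$. Therefore $n_{\rm opt}\ge CK/(48\varepsilon)$. Lemma 4 completes the proof. $\blacksquare$

The evaluation instance also shows that Theorem 1 is sharp. Let $X_t$ be the probability under $\mu$ of playing `probe` at step $t$ or later, given $s_t$. Let $Y_t$ be the same function of the state under $\pi$. Then $\mathbb EX_1\le10\lambda_1$ by (17), while $\mathbb P(\max_tY_t\ge1)\ge CK\lambda_1$. So $c_0\Gamma$ cannot be replaced by anything smaller than $K/10$.

## C Other Proofs

**Proposition 1.** *For all $S\ge1$ and $H\ge2$ we have $\Phi(S,H)\le2^S$, with equality if $H\ge2^{S(S+1)/2}$. Moreover, with $k=1+\lfloor S/\sqrt{3\ln H}\rfloor$,*

$$\sqrt{2\ln k\,\ln H}-2\ln k\ \le\ \ln\Phi(S,H)\ \le\ \sqrt{2\ln(S+1)\,\ln H}.$$

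*Proof.* The first claim follows from $k_i\le2^{k_i-1}$, with equality for $j=S$ and all $k_i=2$.

For the upper bound, put $x_i=\ln k_i\le\ln(S+1)$. Then

$$\Big(\sum_ix_i\Big)^2\le2\sum_ix_i\sum_{l\le i}x_l\le2\ln(S+1)\sum_ii\,x_i\le2\ln(S+1)\ln H .$$

The lower bound is trivial if $k=1$. Otherwise let $x=\sqrt{2\ln H/\ln k}\le\sqrt{3\ln H}$, and take $j=\max\{0,\lfloor x\rfloor-1\}$ copies of $k$. Then $j(k-1)\le S$ and $k^{j(j+1)/2}\le k^{x^2/2}=H$. Hence $\ln\Phi(S,H)\ge j\ln k\ge(x-2)\ln k$. $\blacksquare$
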